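# REVERSE CONVEX PROBLEMS: THE SIZE OF CONTINUOUS RESOLVING SETS

Claude

*Autonomous unpublished manuscript*

We study linear programs with $m$ inequalities, $n$ variables, and one positive definite quadratic reverse convex constraint, assumed essential and regular. We consider resolving sets that depend continuously on the data and work for every choice of solutions of the linearized problems. For $n\ge5$, their least size lies between $(n-1)m-7n^2$ and $(n-1)m-n(n-1)/2$. If only the right-hand side and the current point vary, the least size in the worst case is exactly $m$, for $n\ge4$ and $m\ge n+5$.

## 1. Introduction

This paper is concerned with the problem

$$\begin{aligned}&\text{minimize }\langle d,x\rangle,\\&\text{subject to }x\in S=\{x\in\mathbb R^n\mid Ax\le b\},\\&\qquad g(x)=\tfrac12\langle Qx,x\rangle-\gamma\ge0,\end{aligned}\tag{LRCP}$$

where $A$ has $m$ nonzero rows, $S$ is bounded and full dimensional, $Q$ is symmetric positive definite, and $\gamma>0$.

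Strekalovsky's optimality conditions [9] test a point $z$ by one linear program for each point of the level set $g=0$. The algorithm of [10] keeps finitely many of these points. They form a *resolving set* if they detect that $z$ is not a global solution.

Tseveendorj [11, Proposition 4.1] proposed a formula for a resolving set of $m+1$ points, at which $\nabla g$ is parallel to $d$ or to a row of $A$. The corresponding linear programs typically have whole facets of solutions. The proof selects a solution on the ray through a better feasible point, which the algorithm does not know. It therefore shows that *some* choice of solutions succeeds.

Our purpose is to find how many points a formula needs in order to succeed for *every* choice. Some restriction on formulas is necessary, since a global solution alone is a resolving set (Lemma 3.1). We ask only for continuity, a property of the formula in [11]. For $n\ge5$ and under the assumptions of Section 2, the answer is $(n-1)m-\Theta(n^2)$.

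Earlier lower bounds for the underlying problem, norm maximization, limit either the access to the data [3] or the running time [7]. They do not apply to arbitrary continuous functions of all the data, and we know of no previous bound for these. The idea of counting continuous branches comes from Smale [8] and Farber [6].

Section 2 states the results. Section 3 proves the upper bounds, using the Lorentz symmetry of the ball familiar from the study of inscribed polytopes [4]. Section 4 reduces the lower bounds to the rank of a Jacobian matrix, and Section 5 constructs examples of large rank. A covering lemma is proved in the appendix.

We write $|\cdot|$ for the Euclidean norm, $\hat x=x/|x|$, and $\operatorname{cl}$, $\operatorname{co}$ for the closure and the convex hull.

## 2. Continuous resolving sets

Let $f^*$ be the optimal value of (LRCP). Two assumptions are made throughout.

*Assumption 2.1.* The reverse convex constraint is essential: $f^*>\min_{x\in S}\langle d,x\rangle$.

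*Assumption 2.2.* It is regular: for each $y\in S$ with $g(y)=0$ there is $h\in S$ with $\langle Qy,h-y\rangle>0$.

The first implies the assumption of [11] that $g=0$ at all solutions. The second is condition (4.1) of [11].

An *instance* is a tuple $p=(A,b,d,Q,\gamma,z)$ satisfying these assumptions, with $z\in S$, $g(z)=0$, and $\langle d,z\rangle>f^*$. The set $X_{m,n}$ of instances carries the Euclidean metric. The *linearized problem* at a point $v$ of the level set is

$$\text{maximize }\langle\nabla g(v),x\rangle\quad\text{over }F=\{x\in S\mid\langle d,x\rangle\le\langle d,z\rangle\}.\tag{2.1}$$

A solution $u$ of (2.1) passes the test of [11, Algorithm 3.1] when $\langle\nabla g(w),u-w\rangle>0$, where $w=\alpha u$, $\alpha>0$, lies on the level set. This quantity equals $\alpha(1-\alpha)\langle Qu,u\rangle$, so the test means $g(u)>0$.

*Definition 2.3.* A *continuous resolving set* of size $N$ on $Y\subset X_{m,n}$ consists of continuous maps $v^1,\dots,v^N:Y\to\mathbb R^n$, with $g(v^i(p))=0$, such that for every $p\in Y$ and all solutions $u^i$ of (2.1) at $v^i(p)$,

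$$\max_i g(u^i)>0.$$

The set is *vertex-resolving* if this is required only when all $u^i$ are vertices of $F$.

The second notion is weaker and suits the simplex method.

**THEOREM 2.4.** *Let $n\ge5$ and $m\ge n+1$.*

(i) *There is a continuous resolving set on $X_{m,n}$ of size $(n-1)m-\binom n2$.*

(ii) *Every continuous vertex-resolving set on $X_{m,n}$ has size at least $(n-1)m-7n^2$. This remains true on the instances in which $z$ is a strict local minimum.*

In particular, if $m>(7n^2+1)/(n-2)$, no continuous formula with $m+1$ points is vertex-resolving.

**THEOREM 2.5.** *Let $n\ge4$ and $m\ge n+5$. On the instances with any fixed $(A,d,Q,\gamma)$ there is a continuous resolving set of size $m$. For some $(A,d,Q,\gamma)$ there is none of size $m-1$.*

## 3. Construction of resolving sets

The substitution $x\mapsto(Q/2\gamma)^{1/2}x$ is continuous in the data and respects (2.1). We may thus assume in this section that $\{g\le0\}$ is the unit ball. Put $k=n-1$.

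Call a unit vector $v$ *good* for $p$ if $\max_{x\in F}\langle v,x\rangle>1$. Every solution of (2.1) then has $g>0$. The points satisfying all inequalities of $F$ strictly are dense in $F$, so goodness is an open condition on $(p,v)$.

**LEMMA 3.1.** *The value $f^*$ is continuous on $X_{m,n}$. Every global solution is good and differs from $\hat d$. The hyperplane $\langle d,x\rangle=f^*$ meets the interior of $S$, and its intersection with $S$ lies in the unit ball.*

*Proof.* We have $\min_S\langle d,x\rangle<f^*<\langle d,z\rangle$, so the hyperplane meets the interior of $S$. A point of the intersection with $g>0$ could be moved towards a minimizer of $\langle d,x\rangle$ over $S$, giving a feasible value below $f^*$. This proves the last assertion.

Let $x^*$ be a global solution, and take $h$ from Assumption 2.2. For small $s>0$, the point $x=x^*+s(h-x^*)$ lies in $F$ and satisfies $\langle x^*,x\rangle>1$. Hence $x^*$ is good. Also $\langle d,x^*\rangle<\langle d,z\rangle\le|d|$, so $x^*\ne\hat d$.

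The same argument shows that $x^*$ is a limit of interior points of $S$ with $g>0$. Each of them stays feasible for nearby data, so $f^*$ is upper semicontinuous. Solutions of converging instances are bounded and accumulate at feasible points, which gives lower semicontinuity. □

We use the following facts on semialgebraic sets [2, Section 2.8]. Injective semialgebraic maps preserve dimension. A set with empty interior in a semialgebraic manifold has smaller dimension than the manifold. For nonempty $Z$ one has $\dim(\operatorname{cl}Z\setminus Z)<\dim Z$.

*Proof of Theorem 2.4(i).* Put $N=km-\binom{k+1}2$.

*Step 1: a space of systems.* Consider systems $\langle a_i,y\rangle\le b_i$, $i=1,\dots,m$, in $\mathbb R^k$, scaled so that $|(a_i,b_i)|=1$. Let $Z$ consist of those which have a strict solution and whose solution set $P$ lies in the unit ball and meets its boundary. The set $Z$ is semialgebraic. Contracting $P$ towards an interior point destroys the contact with the sphere. So $Z$ has empty interior, and $\dim Z\le km-1$.

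Every point of $P$ on the sphere is a vertex. The *label* of a system is the lexicographically first set of $k$ indices whose equations have such a point as their unique solution.

*Step 2: symmetry.* Let $\Gamma$ be the group of linear maps of $\mathbb R^{k+1}$ preserving the form $y_0y_0'-\langle y,y'\rangle$ and the cone $y_0\ge|y|$. Its dimension is $\binom{k+1}2$. The homogeneous system $\langle a_i,y\rangle\le b_iy_0$ defines the cone over $P$. This cone lies in $y_0\ge|y|$, and the contact points correspond to its rays on $y_0=|y|$. Thus $\Gamma$ acts on $Z$ by semialgebraic homeomorphisms which preserve labels.

The action is free. Indeed, a map fixing a system preserves every face of its cone, so it multiplies each extreme ray by a positive number. The form is nonzero on any two distinct rays, so any two of these numbers have product $1$. There are at least three rays, hence all the numbers equal $1$. The rays span $\mathbb R^{k+1}$, so the map is the identity. Consequently, every orbit has dimension $\binom{k+1}2$.

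*Step 3: a partition.* Put $Z_0=Z$. Let $Z_{j+1}$ be the set of points of $Z_j$ where the label, restricted to $Z_j$, is not locally constant. These sets are semialgebraic and invariant. A point of $Z_{j+1}$ belongs to $\operatorname{cl}Z'\setminus Z'$, where $Z'$ is the part of $Z_j$ carrying some label. Hence the dimension drops at each step until the set is empty. A nonempty $Z_N$ would have dimension less than that of an orbit, so $Z_N=\emptyset$.

Given an instance, identify the section of the unit ball by $\langle d,x\rangle=f^*$ with the unit ball of $\mathbb R^k$ through a similarity. By Lemma 3.1, $Ax\le b$ becomes a system in $Z$. This system is unique up to an orthogonal map, which belongs to $\Gamma$, and locally it can be chosen continuously in $p$.

Let $X_j$ be the set of instances whose system lies in $Z_j\setminus Z_{j+1}$, and let $X_{j\beta}$ be its part with label $\beta$. Then $X_0,\dots,X_{N-1}$ partition $X_{m,n}$, and $X_{j\beta}$ is open in $X_j$.

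*Step 4: gluing.* Let $x_\beta(p)$ solve the equations of $Ax=b$ indexed by $\beta$ together with $\langle d,x\rangle=f^*$. It is continuous wherever this linear system is nonsingular, and it is a global solution on $X_{j\beta}$.

Let $U_{j\beta}$ consist of the instances which are strictly closer to $X_{j\beta}$ than to $X_j\setminus X_{j\beta}$, and at which $\hat x_\beta$ is defined, good, and different from $\hat d$. This open set contains $X_{j\beta}$. For fixed $j$, these sets are disjoint.

Take a partition of unity with supports in the sets $U_{j\beta}$ and divide it by its pointwise maximum. We get continuous functions $\varphi_{j\beta}$ with values in $[0,1]$ and maximum $1$ at every instance. Let $v^j$ be the normalization of

$$-\hat d+\sum_\beta\varphi_{j\beta}\,(\hat x_\beta+\hat d).$$

At most one summand is nonzero, and the whole vector does not vanish because $\hat x_\beta\ne\hat d$. So $v^j$ is continuous. Where $\varphi_{j\beta}=1$, it equals the good vector $\hat x_\beta$. □

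*Proof of the upper bound in Theorem 2.5.* Fix an orthonormal basis of $d^\perp$. The systems in Step 3 can then be scaled to have the same normals $a_i$ for all instances. Define $Z\subset\mathbb R^m$ as the set of right-hand sides with the properties required in Step 1. It has dimension at most $m-1$, so $Z_m=\emptyset$, without any use of $\Gamma$. Step 4 is unchanged. □

## 4. A necessary condition on the size

A *contact system* consists of $m\ge k+2$ inequalities $\langle a_i,y\rangle\le b_i$ in $\mathbb R^k$, with $a_i\ne0$, such that:

- they define a full-dimensional polytope $P$ inside the unit ball;
- each of the *contact points* $y_0,\dots,y_q$, where $P$ meets the sphere, lies on exactly $k$ of the hyperplanes.

By an affine change of variables, any ellipsoid may replace the ball. The system is *separated* if no two contact points lie on $k-1$ common hyperplanes.

Let $E$ be either the space of all perturbations of the coefficients or the space of perturbations of the $b_i$ alone. For small $\lambda\in E$ the vertices $y_j(\lambda)$ move smoothly. Put

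$$t_j(\lambda)=|y_j(\lambda)|^2-1.$$

The *rank on $E$* is the rank of the differentials $l_j=dt_j(0)$.

**PROPOSITION 4.1.** *Let a contact system have rank $\rho\ge3$ on $E$, and let $n=k+1$. There is a family $Y\subset X_{m,n}$, with fixed $d,Q,\gamma$, such that:*

(i) *every continuous resolving set on $Y$ has size at least $\rho$;*

(ii) *on the part of $Y$ where $z$ is a strict local minimum, the size is at least $\rho-1$.*

*If $E$ changes only the $b_i$, then $A$ is fixed on $Y$. If the system is separated, both bounds hold for vertex-resolving sets.*

*Proof.* Since $P$ is bounded, $\sum\mu_ia_i=0$ for some $\mu>0$. The column space of the matrix with rows $a_i$ lies in $\mu^\perp$ and has dimension $k<m-1$. Choose $c\in\mu^\perp$ outside it. The vectors $(a_i,c_i)$ then positively span $\mathbb R^n$. Write $x=(y,\zeta)$ and set

$$S(\lambda)=\{x\mid\langle a_i(\lambda),y\rangle+c_i\zeta\le b_i(\lambda),\ i=1,\dots,m\},$$

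$$\langle d,x\rangle=\zeta,\qquad g(x)=|x|^2+M\zeta-1.$$

A fixed translation brings $g$ to the form in (LRCP).

For small $\lambda$, the sets $S(\lambda)$ are uniformly bounded and have common interior points $h^+$ and $h^-$ with positive and negative last coordinate. On $S(\lambda)$, the inequality $g\ge0$ gives $\zeta\ge-C/M$, and $g=0$ gives $|\zeta|\le C/M$, with $C$ independent of $M$ and $\lambda$. Moreover, $\nabla g(x)=2x+Md$. For large $M$, Assumption 2.1 therefore holds because of $h^-$, and Assumption 2.2 holds with $h=h^+$.

Let $F(\lambda)=S(\lambda)\cap\{\zeta\le0\}$ and $x_j(\lambda)=(y_j(\lambda),0)$. Enlarge $M$ so that $g<0$ at the vertices of $F(0)$ with $\zeta<0$. By strict convexity, $g\le0$ on $F(0)$, with equality only at the points $x_j(0)$, and $g$ has a negative derivative along every edge leaving these points. Hence there is $\delta>0$ such that, for small $\lambda$,

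$$g(x_j(\lambda)+h)\le t_j(\lambda)-\delta|h|+|h|^2\quad\text{whenever }x_j(\lambda)+h\in F(\lambda).$$

We can thus choose disjoint open balls $O_j$ around the points $x_j(0)$ so that, for small $\lambda$:

(a) the only vertex of $F(\lambda)$ in $O_j$ is $x_j(\lambda)$;

(b) $g<t_j(\lambda)$ at all other points of $F(\lambda)\cap O_j$;

(c) $g<0$ on $F(\lambda)$ outside these balls.

Consider the small $\lambda$ with $t_0(\lambda)\ge0$ and $\max_jt_j(\lambda)>0$. Fix an interior point $\bar y$ of $P$, and let $z(\lambda)$ be the point where the segment from $(\bar y,0)$ to $x_0(\lambda)$ meets $g=0$. It depends continuously on $\lambda$. It is not a global solution, since one can move from a vertex with $t_j>0$ towards $h^-$. These instances form $Y$. If $t_0=0$, then $z=x_0(\lambda)$ is a strict local minimum by (b).

Now take a continuous resolving set. Let $W_j$ be the set of those $\lambda$ for which $t_j(\lambda)>0$ and $x_j(\lambda)$ is the unique solution of one of the linearized problems. Uniqueness means that the objective is a strictly positive combination of the $n$ active normals. So $W_j$ is relatively open.

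The sets $W_j$ cover the family. Indeed, some linearized problem has $g>0$ on its whole optimal face. By (c) and connectedness this face lies in one ball $O_j$, and by (a) it is $\{x_j(\lambda)\}$. For a vertex-resolving set we know instead that all vertices of some optimal face are points $x_j(\lambda)$ with $t_j>0$. If the system is separated, no edge joins two of them, so the face is again a single vertex.

Finally, the perturbation of $b_i$ by $\sigma b_i+\langle a_i,\eta\rangle$ gives $l_j=2(\sigma+\langle\eta,y_j\rangle)$. The choices $(\sigma,\eta)=(1,-y_0)$ and $(\varepsilon-1,y_0)$, with small $\varepsilon>0$, satisfy the hypotheses of Lemma A.1. By that lemma, some $\lambda$ lies in $\rho$ of the sets $W_j$, or in $\rho-1$ of them if we restrict to $t_0=0$. Distinct vertices are unique solutions of distinct linearized problems, and the bounds follow. □

*Remark 4.2.* The same bounds hold for any continuous maps $u^i(p)\in F$ with $\max_i g(u^i)>0$, however they are produced. One lets $W_j$ be the set where some $u^i$ lies in $O_j$ and has $g(u^i)>0$, and uses (b).

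## 5. Examples of contact systems

Both examples are deformed products in the spirit of [1]: a polygon with fixed normals varies affinely over a base polytope. For an integer $L$, put

$$\theta=\pi/L,\qquad\chi(\alpha)=(\cos\alpha,\sin\alpha),\qquad\nu_l=\chi(2l\theta),\qquad\nu_l^\perp=\chi(2l\theta+\pi/2),$$

with indices modulo $L$.

**PROPOSITION 5.1.** *Let $k\ge4$, and let $L\ge6$ be a multiple of $3$. There is a separated contact system in $\mathbb R^k$ with at most $L+7k+3$ inequalities whose rank on all perturbations is at least $kL-1$.*

*Proof.* Put $r=k-4$ and use coordinates $(w,y,s)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^r$. Throughout, $\varepsilon>0$ is sufficiently small.

*Step 1: the polygons.* Let $\omega_l=\chi(2\pi l/3)$ and $h_l(y)=1+\varepsilon\langle\omega_l,y\rangle$. For $|y|\le2$, the inequalities

$$\langle\nu_l,w\rangle\le h_l(y),\qquad l=1,\dots,L,\tag{5.1}$$

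define an $L$-gon. Let $w_l(y)$ be the intersection of lines $l$ and $l+1$. It is affine in $y$. The affine functions

$$\tau_l^\pm=\frac{h_{l\pm1}-h_l\cos2\theta}{\sin2\theta}$$

are positive for $|y|\le2$, and

$$w_l=h_l\nu_l+\tau_l^+\nu_l^\perp=h_{l+1}\nu_{l+1}-\tau_{l+1}^-\nu_{l+1}^\perp=\frac{\tau_{l+1}^-\nu_l+\tau_l^+\nu_{l+1}}{\sin2\theta}.\tag{5.2}$$

The sequence $|w_l|$ has period $3$, and $|w_l|^2-|w_{l-1}|^2=(\tau_l^+)^2-(\tau_l^-)^2$ has the sign of $h_{l+1}-h_{l-1}$. Thus, in the open sector

$$\Sigma_l=\{y\mid h_{l+2}(y)<\min(h_l(y),h_{l+1}(y))\},$$

the farthest vertices are exactly those with index congruent to $l$ modulo $3$. The three sectors are bounded by the rays through $\omega_0,\omega_1,\omega_2$.

*Step 2: the ellipsoid and the base.* Let $\Delta\subset\mathbb R^r$ be the simplex whose vertices are $e_0=0$ and the unit vectors $e_1,\dots,e_r$. For $0\le j\le r$ put $c_j=j/(r+1)$ and $\ell_j(y)=2c_jy_1-c_j^2$. The function $\ell_j$ is strictly the largest on the open set $T_j$ where $c_j$ is strictly the nearest to the coordinate $y_1$. Our ellipsoid is $\{G\le0\}$, where

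$$G=|w|^2+|y|^2-1-\cos^{-2}\theta+\sum_{j=1}^rs_j\bigl(s_j-1+\varepsilon\ell_j(y)\bigr).$$

The strictly convex quadratics

$$G_{lj}(y)=G(w_l(y),y,e_j)=|w_l(y)|^2+|y|^2+\varepsilon\ell_j(y)-1-\cos^{-2}\theta$$

tend to $|y|^2-1$ as $\varepsilon\to0$. So $\Omega=\{\max_{l,j}G_{lj}\le0\}$ is a strictly convex set close to the unit disk. Like the unit circle, its boundary has arcs in all three sets $T_0\cap\Sigma_l$, and in two of the sets $T_j\cap\Sigma_l$ for each $j\ge1$. Choose a set $U$ of $15+3r$ boundary points:

- five in each of the three sets $T_0\cap\Sigma_l$;
- for each $j\ge1$, two in one set $T_j\cap\Sigma_l$, with different ratios $\tau_l^+/\tau_{l+1}^-$, and one in the intersection of $T_j$ with another sector.

Different ratios are available because $\tau_l^+$ and $\tau_{l+1}^-$ have independent linear parts.

Add a vertex in the interior of $\Omega$ just beyond the midpoint of each edge of $\operatorname{co}U$. This gives a polygon $K$ with $2|U|$ edges, in which the points of $U$ are pairwise nonadjacent vertices. Define $P$ by $y\in K$, $s\in\Delta$, and (5.1). There are at most $L+2|U|+r+1=L+7k+3$ inequalities.

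The vertices of $P$ are the points $(w_l(u),u,e_j)$, where $u$ is a vertex of $K$. Hence $G\le0$ on $P$, and the contact points are the vertices with $u\in U\cap\Sigma_l\cap T_j$. Each lies on exactly $k$ hyperplanes. Two contact points with different $u$ share no hyperplane coming from $K$. Two with the same $u$ share none from (5.1). So the system is separated.

*Step 3: the rank.* Perturb only (5.1), adding to its right-hand sides

$$\delta_l=f_l(y)+\phi_l\langle\nu_l^\perp,w\rangle+\sum_{j=1}^r\mu_{lj}s_j,$$

with $f_l$ affine. There are $kL$ parameters. By (5.2), the first-order change of $G$ at a contact point on lines $l,l+1$ vanishes exactly when

$$\tau_{l+1}^-\delta_l+\tau_l^+\delta_{l+1}=0\tag{5.3}$$

at that point. Suppose that (5.3) holds at all contact points.

The contact points with $s=0$ show that the quadratic polynomial

$$q_l=\tau_{l+1}^-f_l+\tau_l^+f_{l+1}+(\phi_l-\phi_{l+1})\tau_l^+\tau_{l+1}^-$$

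vanishes at five points of the ellipse $G_{l0}=0$. It is therefore a multiple of $G_{l0}$. At $y=2\omega_{l+2}/\varepsilon$ we have $h_l=h_{l+1}=0$, so $q_l=0$ there, whereas $G_{l0}>0$. Hence $q_l\equiv0$.

Since $\tau_l^+$ and $\tau_{l+1}^-$ are affine coordinates in the plane, $f_l$ is a multiple of $\tau_l^+$ and $f_{l+1}$ is a multiple of $\tau_{l+1}^-$. So each $f_l$ is a multiple of both $\tau_l^+$ and $\tau_l^-$. These two functions are distinct and take the same nonzero value at the origin, so they are not proportional. Thus all $f_l$ vanish, and all $\phi_l$ are equal.

For $j\ge1$, condition (5.3) now reads $\tau_{l+1}^-\mu_{lj}+\tau_l^+\mu_{l+1,j}=0$. The first two points chosen in $T_j$ force $\mu_{lj}=0$ for two residue classes of $l$ modulo $3$. The third point does so for the remaining class. The kernel has dimension at most one. □

*Proof of Theorem 2.4(ii).* Put $k=n-1$. We may assume that the bound is positive, so $m>7k+14$. Let $L$ be the largest multiple of $3$ not exceeding $m-7k-3$. Complete the system of Proposition 5.1 to $m$ inequalities by adding some that are strict on $P$. Proposition 4.1(ii) gives a size of at least

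$$kL-2\ge km-7k^2-5k-2\ge(n-1)m-7n^2.\qquad\square$$

**PROPOSITION 5.2.** *For $k\ge3$ and $m\ge k+6$, there is a contact system of $m$ inequalities in $\mathbb R^k$ whose rank on perturbations of the right-hand side is $m$.*

*Proof.* Put $L=m-k+1\ge7$. Let $\Delta\subset\mathbb R^{k-2}$ be a simplex with vertices $u_0,\dots,u_{k-2}$ on the unit sphere. Set

$$(\kappa_1,\dots,\kappa_L)=(1,-1,2,-2,3,-3,3,\dots,3).$$

For small $\varepsilon>0$, let $h_l$ be the affine function with $h_l(u_1)=\cos(\theta+\varepsilon\kappa_l)$ and $h_l(u_j)=\cos\theta$ for $j\ne1$. Consider

$$P=\{(w,s)\mid s\in\Delta,\ \langle\nu_l,w\rangle\le h_l(s),\ l=1,\dots,L\}.$$

Over $u_j$, $j\ne1$, the polygon is regular and inscribed in the unit circle. Over $u_1$, line $l$ cuts off an arc of half-length $\theta+\varepsilon\kappa_l$. Since $\kappa_l+\kappa_{l+1}\ge0$, consecutive arcs overlap or touch, so the polygon lies in the unit disk. For $l=1,3,5$ they touch, at the vertex $\chi((2l+1)\theta+\varepsilon\kappa_l)$. We obtain a contact system for the ball of radius $\sqrt2$.

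Parallel displacement of the facets of a simplex produces a homothetic simplex. So every perturbation of the right-hand side is the sum of one induced by a velocity field $\sigma(w,s)+(0,\eta)$ and one that adds constants $\delta_l$ to the $h_l$. Consider a contact point $(\chi((2l+1)\theta+\alpha),u_j)$ on lines $l,l+1$. Its norm is stationary exactly when

$$\frac{\delta_l+\delta_{l+1}}{2\cos\theta}\cos\alpha+\frac{\delta_{l+1}-\delta_l}{2\sin\theta}\sin\alpha=C_j,\qquad C_j=-2\sigma-\langle\eta,u_j\rangle.\tag{5.4}$$

Suppose that this holds at all contact points. Those over $u_0$ give $\delta_l+\delta_{l+1}=2C_0\cos\theta$ for all $l$. Hence $(\delta_{l+1}-\delta_l)/(2\sin\theta)$ has the same value $B$ for $l=1,3,5$. The contact points over $u_1$ then give

$$C_0\cos(i\varepsilon)+B\sin(i\varepsilon)=C_1,\qquad i=1,2,3.$$

Three points of a circle are not collinear, so $C_0=B=0$, and all $\delta_l$ vanish. By (5.4), all $C_j$ vanish. The $u_j$ are affinely independent, so $\sigma=0$ and $\eta=0$. The kernel is trivial. □

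Propositions 4.1(i) and 5.2 give the lower bound in Theorem 2.5.

## 6. Concluding remarks

For a fixed matrix, objective, and quadratic constraint, the count $m+1$ of [11] is within one of the worst-case optimum in the range of Theorem 2.5. When all the data vary and $n\ge5$ is fixed, the least size of a continuous resolving set is asymptotic to $(n-1)m$.

The sets of Section 3 are built from global solutions. They show that the lower bounds are sharp to the stated accuracy, but they do not give an efficient algorithm. The lower bounds concern guarantees for all instances, and do not exclude smaller sets that succeed on almost all data or under a particular rule for breaking ties.

We have not determined the exact term of order $n^2$. By Proposition 4.1, the bound of Theorem 2.4(i) is exact whenever some contact system of $m$ inequalities in $\mathbb R^{n-1}$ has rank $(n-1)m-\binom n2$.

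## Appendix

### A covering lemma

The following is a local variant of the Knaster–Kuratowski–Mazurkiewicz lemma. The use of a generic target point follows the polytopal Sperner lemma of [5].

**LEMMA A.1.** *Let $t_0,\dots,t_q$ be smooth on a neighborhood $V$ of $0$ in a Euclidean space, with $t_j(0)=0$, and let their differentials $l_j$ at $0$ have rank $\rho\ge3$. Suppose that there are $\lambda',\lambda''$ with*

$$l_0(\lambda')=0<l_j(\lambda'),\qquad l_0(\lambda'')>0>l_j(\lambda'')\qquad(j\ge1).$$

*Put $Y=\{\lambda\in V\mid t_0\ge0,\ \max_jt_j>0\}$. If relatively open sets $W_j\subset\{t_j>0\}$ cover $Y$, then some point lies in $\rho$ of them. For a cover of $Y\cap\{t_0=0\}$, some point lies in $\rho-1$ of them.*

*Proof.* After a change of coordinates with identity differential, $t_0=l_0$. Rescale so that $l_j(\lambda')=1$ for $j\ge1$. Choose a subspace $H\subset\ker l_0$ of dimension $\rho-2$ such that the $l_j$ have rank $\rho-1$ on $H\oplus\mathbb R\lambda'$. On $H$, write $l_j(\xi)=\langle\alpha_j,\xi\rangle$ with $\alpha_j\in H$. The points $\alpha_1,\dots,\alpha_q$ affinely span $H$. Choose $\alpha^*$ in the interior of their convex hull but not in the convex hull of any $\rho-2$ of them.

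Put $\psi(\xi)=\max_{j\ge1}\langle\alpha_j,\xi\rangle$, and take $R$ so large that $\psi(\xi)\ge\langle\alpha^*,\xi\rangle+2$ for $|\xi|=R$. On the cylinder $D=\{\xi\in H\mid|\xi|\le R\}\times[0,1]$ define

$$\lambda(\xi,s)=\varepsilon\bigl[(1-s)\bigl(\xi+(1-\psi(\xi))\lambda'\bigr)+s\lambda''\bigr].$$

Then $t_0=\varepsilon s\,l_0(\lambda'')$ and, uniformly on $D$,

$$t_j/\varepsilon=(1-s)\bigl(\langle\alpha_j,\xi\rangle+1-\psi(\xi)\bigr)+s\,l_j(\lambda'')+O(\varepsilon)\qquad(j\ge1).$$

For small $\varepsilon>0$, the image of $D$ thus lies in $Y$. Moreover, $t_j<0$ for $j\ge1$ if $s=1$, and also if $|\xi|=R$ and $\langle\alpha_j-\alpha^*,\xi\rangle\le0$.

Let $\varphi_j$ be a partition of unity on $D$ subordinate to the preimages of the $W_j$, and set

$$\Phi=\Bigl(\sum_{j\ge1}\varphi_j(\alpha_j-\alpha^*),\ \varphi_0-\tfrac12\Bigr).$$

For $|\xi|=R$, the first component has a nonnegative scalar product with $\xi$. The second equals $-1/2$ for $s=0$ and $1/2$ for $s=1$. By Brouwer's theorem, some $x\in D$ is the projection of $x-\Phi(x)$ onto $D$. Then $-\Phi(x)$ lies in the normal cone of $D$ at $x$, and the boundary signs force $\Phi(x)=0$.

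At this point $\varphi_0=1/2$, and by the choice of $\alpha^*$ at least $\rho-1$ other $\varphi_j$ are positive. For the last assertion, apply the same argument to the first component on the base $s=0$. □
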